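# The Price of Limited Feedback in Optimal Switching of Interchangeable Units with Execution Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A limited-feedback law switches ramping production units on the basis of time, an exogenous diffusion and the on/off vector, without observing how long each unit has been running. We study how much the best such law can lose. There are $n$ units of $K$ types, units of one type are interchangeable, and the ramps and the revenue satisfy uniform Lipschitz bounds. If the ramps are nondecreasing and the revenue is nondecreasing in the outputs, the worst-case loss has exact order $\sqrt{Kn/\ln(en/K)}$. Without monotonicity this order is correct up to a logarithmic factor. For monotone data and quadratic revenue with interactions of size $O(1/n)$, the order is $(Kn)^{1/3}+K$, again up to a logarithmic factor. In contrast, the limited-feedback recursion of Perninge can lose order $n$ with identical units.

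## 1 Introduction

An operator runs $n$ production units, all initially off, over a period $[0,T]$. Unit $i$ can be started at cost $c_i^0(t)$ and stopped at cost $c_i^1(t)$. After running for a time $z$, called its *age*, it delivers $R_i(z)$. The ramp $R_i\ge0$ is Lipschitz, vanishes at $0$, and equals the capacity $\bar p_i$ after a delay $\delta_i$. An idle unit delivers nothing.

Let $\xi_t\in\mathcal J:=\{0,1\}^n$ be the operating mode, $p_i(t)$ the output of unit $i$, and $y_i(t):=((\xi_t)_i,p_i(t))$ its state. The operator observes a diffusion $X$, and a control $u$ earns
$$
J(u):=\mathbb E\Big[\int_0^T\psi(t,X_t,y(t))\,dt+h(X_T,y(T))-\text{switching costs of }u\Big].
$$

This is the model of Perninge [1]. It becomes Markovian when the $n$ ages are added to the state, as pending orders are in Bruder and Pham [2]. To avoid these extra dimensions, Perninge proposed to feed back only $(t,X_t,\xi_t)$. He gave a recursion that produces such a control, implemented it for quadratic revenue, and measured its error numerically for two and three units. His later papers [3, 4] extend the existence theory. We know of no earlier bound on how the loss from limited feedback grows with the number of units. Other methods for large systems, such as those of Ramakrishnan and Luedtke [5] and Goldsztajn and Avrachenkov [6], observe the states of the components.

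The idea that a memoryless controller can use its environment as memory appears in Peshkin, Meuleau and Kaelbling [7]. The implicit data structures of Munro and Suwanda [8] likewise keep information in an arrangement. Kutay, Eryilmaz and Shroff [9] use Fano's inequality to bound the loss of controllers with a fixed number of memory bits. We use the same inequality, but a fixed budget does not capture our problem. The mode has $n$ bits, and the question is how much revenue it costs to use them.

Here we bound the loss of the best limited-feedback law, in the worst case over uniformly Lipschitz problems with $K$ types of interchangeable units. For monotone data the loss has exact order $\sqrt{Kn/\ln(en/K)}$. With or without monotonicity, the worst-case loss per unit vanishes if and only if $K=o(n)$. For a bounded number of types, monotone and weakly interacting quadratic revenue lowers the exponent of $n$ from $1/2$ to $1/3$. The laws that achieve these rates record start-up times in the choice of which units to leave idle. Section 5 shows that the recursion of [1] has no such guarantee.

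These results concern information and make no claim about running time. Our lower-bound examples depend on $n$ and $K$ and oscillate rapidly in $x$. The upper bounds do not depend on the regularity of the revenue in $(t,x)$.

## 2 Preliminaries

We keep the setting of [1]. The process $X$ solves an SDE in $\mathbb R^m$ with continuous coefficients that are Lipschitz in $x$. The functions $\psi$ and $h$ are locally Lipschitz and of polynomial growth. The switching costs are nonnegative and Lipschitz, with $\min c_i^0+\min c_i^1>0$. A control gives each unit a nondecreasing sequence of stopping times in $[0,T)$, at which it is alternately started and stopped. We only consider controls with $J(u)>-\infty$, and these have an integrable number of interventions. Put $V:=\sup_uJ(u)$.

We use the following terms.

- A *grid control* acts on a finite deterministic grid, at most once per unit and grid point.
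- A *limited-feedback law* is a grid control with $\xi_{t_l}=\varphi_l(X_{t_l},\xi_{t_l-})$ for Borel maps $\varphi_l$. The supremum of $J$ over all such laws, on all grids, is $V^{LF}$.
- Each $y_i=(b_i,p_i)$ ranges over $\{(0,0)\}\cup(\{1\}\times[0,LT])$, where $L\ge5$ is fixed. We set $|y_i|:=|b_i|+|p_i|$ and $\|y\|:=\sum_i|y_i|$.
- The constants $c,C>0$ depend only on $L$ and may change from line to line.

The basic assumptions are the following.

- **(A1)** $T\le L$ and each $R_i$ is $L$-Lipschitz. The maps $\psi(t,x,\cdot)$ and $h(x,\cdot)$ are $\ell(x)$-Lipschitz for $\|\cdot\|$, where $\sup_t\mathbb E[\ell(X_t)]\le L$.
- **(A2)** The units are divided into types. Units of one type have the same ramp and switching costs, and permuting their states leaves $\psi$ and $h$ unchanged.

Assumption (A2) is no restriction when each unit is its own type. Two further assumptions are used only where stated.

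- **(M)** The ramps are nondecreasing, and $\psi$ and $h$ are nondecreasing in each $p_i$.
- **(Q)** Both $\psi$ and $h$ have the form $f_0+\sum_if_i(y_i)+\sum_{i\ne j}y_i^\top A_{ij}y_j$, with coefficients that may depend on $(t,x)$. The polynomials $f_i$ have degree at most two. Both $f_i$ and $A_{ij}$ depend on the indices only through their types, and the entries of $A_{ij}$ are at most $\ell(x)/n$ in absolute value.

**Problem 1.** For $1\le K\le n$, let $\Delta$ be the supremum of $V-V^{LF}$ over problems satisfying (A1) and (A2) with at most $n$ units and at most $K$ types. Define $\Delta_M$, $\Delta_Q$ and $\Delta_{MQ}$ by also imposing (M), (Q) or both. Find the orders of these quantities.

**Theorem 2.1.** *Let $\Lambda:=\ln(en/K)$. Then*
$$
c\sqrt{Kn/\Lambda}\le\Delta_M\le C\sqrt{Kn/\Lambda},\qquad \Delta_M\le\Delta\le C\sqrt{Kn\Lambda},
$$
$$
c\Big(\frac{(Kn)^{1/3}}{\Lambda^{2/3}}+\frac K\Lambda\Big)\le\Delta_{MQ}\le C\big((Kn)^{1/3}+K\big),\qquad \Delta_{MQ}\le\Delta_Q\le C(\sqrt n+K).
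$$

Section 3 proves the upper bounds and Section 4 the lower bounds. We leave open the logarithmic factors in $\Delta$ and $\Delta_{MQ}$, and the exponent of $\Delta_Q$.

One estimate is used throughout. Suppose two state processes are always within distance $\varepsilon$, up to permutations within types. Then their expected revenues, before switching costs, differ by at most $L(T+1)\varepsilon$.

**Proposition 2.2.** *For every control $u$ there are grid controls whose rewards converge to $J(u)$. Units with identical intervention times under $u$ also have identical intervention times under these controls.*

*Proof.* Move the $j$-th intervention on each unit from $\tau$ to $(\lceil\tau/\eta\rceil+j)\eta$, and discard it if the new time is at least $T$. The new times are strictly increasing stopping times. Almost surely, nothing is discarded for small $\eta$. As $\eta\to0$, the switching costs converge, and so does the state at every time that is not an intervention time, including $T$. Dominated convergence applies. ∎

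## 3 Solution by encoding in the operating mode

### 3.1 Verification theorem

A *code* consists of a grid, a finite set $\mathcal A$ of labels, and an injective map $S:\mathcal A\to\mathcal J$ that sends an initial label to $\mathbf 0$. It also specifies a nonempty set of admissible successors for each label and grid point. An adapted admissible label process $w(t)$ defines a control through $\xi_t=S(w(t))$.

The code has *accuracy* $\varepsilon$ if there are states $\hat y(t,w)$, Borel in $t$, such that $\|y(t)-\hat y(t,w(t))\|\le\varepsilon$ along every admissible label sequence.

**Theorem 3.1.** *Under (A1), every control $u$ defined by a code of accuracy $\varepsilon$ satisfies $V^{LF}\ge J(u)-C\varepsilon$.*

*Proof.* Define $\hat J$ by replacing $y(t)$ with $\hat y(t,w(t))$ and keeping the true switching costs. Then $|J-\hat J|\le C\varepsilon$ for all controls defined by the code.

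Maximizing $\hat J$ is a finite-horizon Markov decision problem with state $(X_{t_l},w(t_l-))$ and finitely many actions. Backward induction gives a Borel Markov rule $\hat u$ that is optimal among all adapted admissible label processes. Since $S$ is injective, $\hat u$ is a limited-feedback law. Finally,
$$J(\hat u)\ge\hat J(\hat u)-C\varepsilon\ge\hat J(u)-C\varepsilon\ge J(u)-2C\varepsilon.\qquad∎$$

The simplest code uses one idle unit as a time stamp.

**Proposition 3.2.** *Assume (A1). Let the units be divided into $G$ blocks, and let all units of a block have the same intervention times under $u$. Then $V^{LF}\ge J(u)-CG$.*

*Proof.* By Proposition 2.2 we may take $u$ to be a grid control. Blocks of size one are kept off.

For a block of size $s\ge2$, divide $[0,T)$ into $s$ equal intervals. The labels of the block are "off" and $1,\dots,s$. Label $a$ means that all its units except the $a$-th are on. The block may keep its label, move to "off", or move from "off" to the index of the current interval. Distinct labels give distinct modes.

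A label determines the start time to within $T/s$, and hence the outputs of the block to within $LT$ in total. The product code therefore has accuracy $GLT$.

The label process that follows $u$ omits one unit from each run of each block. This does not increase the switching costs, and it moves the state by at most $G(1+LT)$. Apply Theorem 3.1. ∎

### 3.2 Monotone revenue

Number the units within each type. A grid control is *ordered* if the running units of each type always form an initial segment. Such last-in-first-out layering is familiar from server provisioning [10].

**Proposition 3.3.** *Under (A1), (A2) and (M), $V$ is the supremum of $J$ over ordered controls. Under an ordered control, any division of a type into consecutive blocks $B$ satisfies*
$$
\sum_B\operatorname{osc}_B(t)\le1+LT,\qquad \operatorname{osc}_B(t):=\max_{i,j\in B}|y_i(t)-y_j(t)|.\tag{3.1}
$$

*Proof.* Replace a grid control by the ordered control with the same number of running units of each type. This makes no more starts or stops at any grid point.

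If $i$ units of a type ran throughout $[z,t]$ under the old control, then unit $i$ does so under the new one. The sorted ages, and hence the sorted outputs, therefore do not decrease. By (A2) and (M), neither does the revenue.

Under an ordered control both coordinates of $y_i(t)$ are nonincreasing in $i$, which gives (3.1). ∎

To reach the exact order we need fewer idle units than blocks. The next code lets logarithmically many blocks share two idle units.

**Proposition 3.4.** *Let the positive integers $s,G,N,k,D,\nu$ satisfy*
$$G+N\le kD,\qquad sG+2D\le\nu,\qquad D2^k\le s(s-1)/2.$$
*Let $\mathcal A$ be the set of nondecreasing words $w=(a_1,\dots,a_j)$ with $0\le j\le G$ and letters in $\{1,\dots,N\}$. There is an injective map $S$ from $\mathcal A$ to the subsets of $\{1,\dots,\nu\}$ such that $|S(w)|=sj$, and $S(w)\subset S(w')$ whenever $w$ is a prefix of $w'$.*

*Proof.* The numbers $a_i+i$ increase strictly, so the set $A(w):=\{a_i+i:i\le j\}\subset\{1,\dots,kD\}$ determines $w$. Cut $\{1,\dots,kD\}$ into $D$ intervals of length $k$, and call a nonempty subset of one interval a *piece*. There are at most $D2^k$ pieces. Assign to each its own two-element set of residues modulo $s$.

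The pieces of $w$ are the nonempty intersections of $A(w)$ with the intervals, in increasing order. If there are $d$ of them, put $e(w):=sj+2d\le\nu$. We construct $S(w)$ as $\{1,\dots,e(w)\}$ with two *holes* removed for each piece. The holes of a piece have its assigned residues and precede the holes of later pieces.

For the empty word take the empty set. Appending a letter to $w$ either creates a new last piece or enlarges the last piece. In the second case, fill the two holes of the old last piece. In both cases, put the holes of the new last piece in $\{e(w)+1,\dots,e(w)+s\}$, which contains every residue. The new word $w'$ has $e(w')\ge e(w)+s$, so the required form is preserved. No element of $S(w)$ is removed.

To recover $w$ from $S(w)$, first compute $j=|S(w)|/s$. List the complement of $S(w)$ in increasing order, and read pieces from consecutive pairs until their sizes add up to $j$. This gives $A(w)$. ∎

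**Theorem 3.5.** $\Delta_M\le C\sqrt{Kn/\Lambda}$.

*Proof.* Fix an ordered control $u$. Consider a type with $\nu$ units and put $\lambda:=\ln(e\nu)$.

*(i) Parameters.* Let
$$
s:=\lceil\sqrt{\nu/\lambda}\,\rceil,\quad N:=\lfloor\nu/s\rfloor,\quad k:=\lfloor\lambda/4\rfloor,\quad D:=\lceil2N/k\rceil,\quad G:=\lfloor(\nu-2D)/s\rfloor .
$$
For $\nu$ above an absolute constant we have $1\le G\le N$, $D\le Cs$, and $D2^k\le Cs(e\nu)^{1/4}\le s(s-1)/2$. Proposition 3.4 then applies, and both $\nu-sG$ and $\nu/N$ are at most $Cs$. Smaller types are kept off, at a loss of at most $C$ each.

*(ii) Blocks.* Divide the first $sG$ units into consecutive blocks of size $s$, and keep the rest off. Let each block copy the member with the smallest expected switching cost. The resulting control $u'$ is ordered, and its expected switching costs are no larger than those of $u$. By (3.1), the state of the type moves by at most $Cs$.

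*(iii) Encoding.* Divide $[0,T)$ into $N$ equal intervals, and use the words of Proposition 3.4 as labels. An admissible move either deletes a possibly empty suffix, or appends copies of the index of the current interval while staying in $\mathcal A$.

By the prefix property, the $s$ units in $S(a_1,\dots,a_j)\setminus S(a_1,\dots,a_{j-1})$ start when $a_j$ is appended and run until it is deleted. The type thus contributes at most $\nu LT/N\le Cs$ to the accuracy.

Follow $u'$ by listing the start intervals of its running blocks. This word is nondecreasing because $u'$ is ordered. The resulting control has the same switching costs as $u'$ and, up to permutations within types, the same state.

*(iv) Summation.* Let $\nu_\kappa$ be the size of type $\kappa$. Theorem 3.1, applied to the product code, gives
$$V^{LF}\ge J(u)-C\sum_\kappa\phi(\nu_\kappa),\qquad \phi(\nu):=\sqrt{\nu/\ln(e\nu)}.$$
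On $[1,\infty)$ the function $\phi$ is nondecreasing and $\phi(\nu)/\nu$ is nonincreasing. Hence $\phi(\nu)\le(1+K\nu/n)\phi(n/K)$, and the sum is at most $2K\phi(n/K)$. Take the supremum over $u$. ∎

### 3.3 General revenue

Without (M) it may pay to stop units of any age, so the blocks must track the whole age distribution. We use a greedy rule on dyadic intervals, in the spirit of the chairman assignment problem [11].

**Theorem 3.6.** $\Delta\le C\sqrt{Kn\Lambda}$.

*Proof.* Fix a grid control $u$. For a type with $\nu$ units, put $\lambda:=\ln(e\nu)$, $s:=\lceil\sqrt{\nu/\lambda}\,\rceil$ and $G:=\lfloor\nu/s\rfloor$. At a loss of $Cs$ we may assume that $u$ uses only $sG$ units of this type. We construct a control $u'$ that operates them in $G$ blocks of size $s$.

*(i) When to switch.* List the interventions of $u$ on the type chronologically, breaking ties by index. Let $\alpha$ and $\beta$ count the starts and stops so far. Fix $r\in\{0,\dots,s-1\}$. Start an idle block whenever a start makes $\alpha+r$ a multiple of $s$. Stop a running block whenever a stop makes $\beta+r$ a multiple of $s$.

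The number of running blocks is $\lfloor(\alpha+r)/s\rfloor-\lfloor(\beta+r)/s\rfloor$. It lies in $[0,G]$ and differs from $(\alpha-\beta)/s$ by less than one. Each intervention of $u$ triggers a block intervention for exactly one $r$. For some $r$, therefore, the expected switching costs do not increase.

*(ii) Which block to stop.* Consider the dyadic subintervals $I$ of $[0,T)$ of generations $0,\dots,H$, where $H:=\lceil\log_2\nu\rceil$. Let $E(I)$ be the number of running units last started in $I$ under $u'$, minus the same number under $u$. By (i), $|E([0,T))|<s$ after each completed step.

When a block is due to be stopped, first record the stop made by $u$. At that moment $E([0,T))>0$. By additivity we can descend to generation $H$ through intervals with $E>0$. The last interval contains the start time of a running block, and we stop that block. With ties broken by a fixed rule, $u'$ is adapted.

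We claim that $E(I)>-2s$ after every step. Initially, and just after a block started in $I$ is stopped, we have $E(I)>-s$. Until the next such stop, the starts in $I$ are consecutive in the list of starts, so their net contribution exceeds $-s$. Stops made by $u$ can only increase $E(I)$. This proves the claim. Summing over generation $j$ gives
$$\sum_I|E(I)|=\sum_IE(I)+2\sum_IE(I)^-\le5s2^j.$$

*(iii) Distance between the states.* Fix $t$. Let $A(z)$ and $A'(z)$ count the units running at time $t$ that were last started before $z$, under $u$ and $u'$ respectively.

For $z<T$, the interval $[0,z)$ is a disjoint union of at most one dyadic interval from each generation $1,\dots,H$ and part of one interval of generation $H$. A given interval of generation $j$ is used in full for a set of $z$ of measure at most $T2^{-j}$. Therefore
$$\int_0^T|A(z)-A'(z)|\,dz\le5sTH+2\nu T2^{-H}\le Cs\lambda .$$

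Match the units in order of decreasing age, placing idle units last with age $0$. The sum of the age differences is $\int_0^t|A-A'|\,dz$, and fewer than $s$ modes differ. The states of the type are thus within $Cs\lambda$, up to a permutation.

*(iv) Encoding.* Apply Proposition 3.2, with the unused units of each type as one more block. The loss per type is at most $C(s\lambda+G+1)\le C\sqrt{\nu\lambda}$. Sum as in Theorem 3.5, now with $\phi(\nu)=\sqrt{\nu\ln(e\nu)}$. ∎

### 3.4 Quadratic revenue

For quadratic revenue, unbiased sampling removes the first-order error of forming blocks. Randomization is used in a similar way for aggregative optimization by Bonnans et al. [12].

**Theorem 3.7.** $\Delta_Q\le C(\sqrt n+K)$ *and* $\Delta_{MQ}\le C((Kn)^{1/3}+K)$.

*Proof.* Fix a control $u$. Divide the types into consecutive blocks of size at most $s$, using at most $n/s+K$ blocks in all. Let each block copy one of its members, chosen uniformly, independently of the other choices and of the driving noise.

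Average over these choices. The switching costs, the terms $f_i$, and the interactions between different blocks keep their original values. Within a block $B$ with interaction matrix $A$, the change is
$$
(|B|-1)\sum_{i\in B}y_i^\top Ay_i-\sum_{i,j\in B,\ i\ne j}y_i^\top Ay_j=\sum_{i,j\in B,\ i<j}(y_i-y_j)^\top A(y_i-y_j).
$$
The total change is thus at most $(\ell(x)/n)\sum_B|B|^2\operatorname{osc}_B^2$ in absolute value.

In general this sum over $B$ is at most $Cns$. Some deterministic choice of members therefore loses at most $Cs$. Proposition 3.2 gives a total loss of $C(s+n/s+K)$, and we take $s=\lceil\sqrt n\,\rceil$.

Under (M) we may take $u$ ordered. By (3.1) the sum is then at most $CKs^2$. The total loss is $C(Ks^2/n+n/s+K)$, and we take $s=\lceil(n^2/K)^{1/3}\rceil$. ∎

## 4 Limits of limited feedback

The bounds of this section hold for every control with the following property, whether or not it acts on a grid.

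- **(F)** For each $t$, the path $(\xi_z)_{z\ge t}$ is a measurable function of $\xi_t$ and $(X_z)_{z\ge t}$.

Every limited-feedback law satisfies (F). In our examples a random message first dictates the start times. The message then disappears from $X$, during a period in which every unit should run. Finally, the units should be stopped at times that depend on their ages. A control satisfying (F) can carry the message through the middle period only by leaving units idle.

### 4.1 Construction

Take $K$ types of $\nu:=\lfloor n/K\rfloor$ units each. Then $n/2\le K\nu\le n$ and $\lambda:=\ln(e\nu)\le\Lambda$. Let $T=5$, $R(z)=z$ on $[0,5]$, and $h=0$. A start costs $1$ and a stop is free.

Let $X_0=0$ and $dX_t=\sigma(t)\,dW_t$ in one dimension. Here $\sigma$ is continuous, positive on $(0,1)\cup(2,3)$ and zero elsewhere, with $\int_0^1\sigma^2=\int_2^3\sigma^2=1$.

Fix an integer $q\ge1$. Let $\theta(x)=(\theta_1(x),\dots,\theta_K(x))\in(\{0,1\}^q)^K$ be the binary digits of $\lfloor Nx\rfloor\bmod2^{Kq}$. The message is $\Theta:=\theta(X_1)$.

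Given $X_3$, the variable $X_1$ is Gaussian with variance $1/2$. As $N\to\infty$, the conditional law of $NX_1$ modulo $2^{Kq}$ tends to the uniform law, uniformly in the mean. We measure entropy $\mathsf H$ in nats. Since $\ln2>2/3$, we can fix $N$ so that
$$\mathsf H(\Theta\mid X_3)\ge\tfrac23Kq.\tag{4.1}$$

Each $v\in\{0,1\}^q$ is given a *schedule* $1\le\tau_1^v\le\dots\le\tau_\nu^v\le2$. Its last $qg$ units form $q$ groups of size $g$, and group $j$ starts at
$$\frac74+\frac{j-1+v_j}{4q}.$$
The other units start no later than $3/2$. Their start times and the integer $g\ge1$ are chosen below. Put $F_v(t):=\#\{i:\tau_i^v\le t\}$. With $d_H$ denoting Hamming distance,
$$
\int_{7/4}^2|F_v-F_{v'}|\,dt=\frac g{4q}\,d_H(v,v'),\qquad |F_v-F_{v'}|\le g\ \text{ on }[7/4,2].\tag{4.2}
$$
Let $y^v(t)$ be the state of a type in which unit $i$ runs on $[\tau_i^v,6-\tau_i^v)$.

Write $y^\kappa$ for the state of type $\kappa$ and $M^\kappa$ for its number of running units. The revenue is
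$$
\psi(t,x,y):=\sum_if(t,y_i)-\sum_\kappa\pi(t,\theta_\kappa(x),y^\kappa),\qquad
f(t,b,p):=\begin{cases}-(2-t)b,&t<2,\\ b,&2\le t<4,\\ p-(2t-6)b,&t\ge4.\end{cases}
$$
The penalty $\pi\ge0$ is also chosen below. It will vanish at $(t,v,y^v(t))$. It will depend on its second argument only for $t\in[1,2]$, when $\theta(X_t)=\Theta$.

This $\psi$ is bounded but only Borel in $(t,x)$. Mollifying it in $(t,x)$ makes it Lipschitz and preserves each of (A1), (A2), (M) and (Q). The mollified functions converge for almost every $(t,x)$, uniformly in $y$ because of the common Lipschitz bound. Since $X_t$ has a density for $t>0$, the rewards converge uniformly over all controls. It therefore suffices to treat the unmollified revenue.

**Proposition 4.1.** *Consider a unit with mode $b(t)$ that is started $N_i$ times, and put $\rho_i:=1+N_i-\int_0^5f(t,y_i(t))\,dt$. If its only run is $[\tau,6-\tau)$ with $\tau\in[1,2]$, then $\rho_i=0$. If $N_i\ne1$, then $\rho_i\ge1$. In all cases,*
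$$
\rho_i\ge\int_3^4(1-b(t))\,dt,\qquad \rho_i\ge\frac12\Big(\int_1^2|b(t)-b(6-t)|\,dt\Big)^2.\tag{4.3}
$$

*Proof.* Consider a run $[\tau,\tau')$, and put $\alpha:=(2-\tau)^+$ and $\beta:=(\tau'-4)^+$. Its revenue rate on $[4,5]$ is $6-t-\tau$. If $\tau'<2$ or $\tau>4$, its revenue is nonpositive. Otherwise its revenue outside $[2,4]$ is at most
$$-\frac{\alpha^2}2+\int_0^\beta(\alpha-z)\,dz=-\frac{(\alpha-\beta)^2}2,$$
with equality if $\tau\le2$. This proves the first claim.

It also gives $\rho_i\ge N_i-1+\omega$, where $\omega$ is the idle time in $[2,4]$. Since $\omega=2$ when $N_i=0$, the second claim and the first inequality in (4.3) follow.

The right side of the last inequality is at most $1/2$. So we need only consider a single run with $\tau\le4$ and $\tau'\ge2$. Then $\rho_i\ge(\alpha-\beta)^2/2$, and the integral equals $|\min(\alpha,1)-\beta|\le|\alpha-\beta|$. ∎

Following the schedules $\Theta_1,\dots,\Theta_K$ is an adapted control for which all $\rho_i$ and all penalties vanish. Hence $V=K\nu$, and the loss of any control is
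$$
r:=V-J(u)=\sum_\kappa\mathbb E[\rho^\kappa],\qquad \rho^\kappa:=\sum_{i\text{ of type }\kappa}\rho_i+\int_0^5\pi(t,\Theta_\kappa,y^\kappa(t))\,dt .
$$
Define the *reading error* of type $\kappa$ by
$$e_\kappa:=\int_{7/4}^2|M^\kappa_{6-t}-F_{\Theta_\kappa}(t)|\,dt.$$

**Proposition 4.2.** *If $u$ satisfies (F) and $\sum_\kappa\mathbb E[e_\kappa]\le Kg/80$, then $r\ge Kq/(12\lambda)$.*

*Proof.* By (4.3) there is a deterministic $t_*\in[3,4]$ at which the expected number of idle units is at most $r$.

Let $\hat\Theta_\kappa$ be the first minimizer over $v$ of $\int_{7/4}^2|M^\kappa_{6-t}-F_v(t)|\,dt$. The triangle inequality and (4.2) give $d_H(\hat\Theta_\kappa,\Theta_\kappa)\le8qe_\kappa/g$. Thus at most a tenth of the $Kq$ bits of $\hat\Theta$ are wrong, in expectation. By (F), and because $X$ is constant after time $3$, $\hat\Theta$ is a function of $(\xi_{t_*},X_3)$.

Let $\mathsf h$ be the binary entropy function. Fano's inequality [13] for each bit, together with concavity, gives
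$$\mathsf H(\Theta\mid\xi_{t_*},X_3)\le Kq\,\mathsf h(1/10)\le Kq/3.$$
With (4.1) this implies $\mathsf H(\xi_{t_*})\ge Kq/3$.

For $0<a\le1$, Gibbs' inequality gives $\mathsf h(x)\le x\ln(1/a)+\ln(1+a)$. Apply this with $a=1/(6\nu)$ to the probability that each unit is idle. Summing over the units yields $\mathsf H(\xi_{t_*})\le r\ln(6\nu)+K/6$. Since $\ln(6\nu)\le2\lambda$, the claim follows. ∎

It remains to choose penalties under which a small loss forces a small reading error.

### 4.2 Quadratic revenue

**Theorem 4.3.** $\Delta_{MQ}\ge c\big((Kn)^{1/3}\Lambda^{-2/3}+K/\Lambda\big)$.

*Proof.* By (4.3) and the Cauchy–Schwarz inequality,
$$
e_\kappa\le\sqrt{2\nu\rho^\kappa}+\int_{7/4}^2|M_t^\kappa-F_{\Theta_\kappa}(t)|\,dt.\tag{4.4}
$$
Both examples below satisfy (A1), (A2), (M) and (Q) with $\ell=5$.

*(i) An affine penalty.* Take $q=1$, $g=\nu$ and $\pi:=\mathbf 1_{[0,2]}(t)\,|M-F_v(t)|$, where $M$ counts the running units of the type. This is affine in the state because $F_v(t)\in\{0,\nu\}$.

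By (4.4), $\sum_\kappa\mathbb E[e_\kappa]\le\sqrt{2K\nu r}+r$. Either $r\ge cK\nu$ or Proposition 4.2 applies. In both cases
$$r\ge cK/\lambda.\tag{4.5}$$

*(ii) A quadratic penalty.* Take $q\le\nu$ and $g=\lfloor\nu/q\rfloor$, and schedule the remaining units at time $3/2$. Let
$$\pi:=\mathbf 1_{[0,2]}(t)\,(M-F_v(t))^2/n.$$
Now (4.4) gives $e_\kappa\le3\sqrt{n\rho^\kappa}$, so $\sum_\kappa\mathbb E[e_\kappa]\le3\sqrt{Knr}$. Since $Kg\ge n/(4q)$, Proposition 4.2 yields
$$r\ge c\min\{\nu/q^2,\;Kq/\lambda\}.$$

If $K\le\nu\lambda$, choose $q=\lfloor(\nu\lambda/K)^{1/3}\rfloor$, which lies in $[1,\nu]$. This gives $r\ge c(K^2\nu)^{1/3}\lambda^{-2/3}$. If $K>\nu\lambda$, the first example gives the same bound through (4.5). Finally, $K^2\nu\ge Kn/2$ and $\lambda\le\Lambda$, and the larger of two bounds is at least half their sum. ∎

### 4.3 Lipschitz revenue

The square root in (4.4) arises because a small error in a stopping time has a second-order cost. To make the cost first order, we write a redundant copy of the message into the ages of the oldest units. The revenue can depend on these ages, but the controller cannot observe them.

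**Theorem 4.4.** $\Delta_M\ge c\sqrt{Kn/\Lambda}$.

*Proof.* If $\nu$ is below an absolute constant, use (4.5). Otherwise put $q:=\lfloor\sqrt{\nu\lambda}\rfloor\le\nu/7$, $g:=\lfloor\nu/(7q)\rfloor$ and $k:=6qg$.

*(i) The example.* A Hamming ball of radius $3q/2$ in $\{0,1\}^{6q}$ has at most $e^{6q\mathsf h(1/4)}\le2^{5q}$ points. The greedy Gilbert–Varshamov construction therefore gives words $\gamma(v)\in\{0,1\}^{6q}$, for $v\in\{0,1\}^q$, at pairwise distance at least $3q/2$.

Divide the first $k$ units into $6q$ groups of size $g$, and schedule group $j$ at
$$1+\frac{j-1+\gamma(v)_j}{24q}\in[1,5/4].$$
Units not yet scheduled start at $3/2$.

For a state $y$ of one type, let $d_t(y)$ be its distance to the set of all permutations of the states $y^{v'}(t)$, $v'\in\{0,1\}^q$. Take
$$\pi:=\mathbf 1_{[0,2]}(t)\,|M-F_v(t)|+\mathbf 1_{[4,17/4]}(t)\,d_t(y).$$
The function $d_t$ is symmetric and $1$-Lipschitz, so $\sum_ip_i-d_t(y)$ is nondecreasing in each $p_i$. Hence (A1), (A2) and (M) hold with $\ell=5$.

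Let $\Phi(y)$ list the $k$ largest outputs in decreasing order. This map is symmetric and $1$-Lipschitz into $\ell^1$. For $t\in[4,17/4]$ we have $\Phi(y^v(t))=(t-\tau_i^v)_{i\le k}$. Consequently,
$$\|\Phi(y^v(t))-\Phi(y^{v'}(t))\|_1\ge g/16\qquad\text{for }v\ne v'.\tag{4.6}$$

*(ii) The oldest units retain the message.* Fix a type and a sample path, and write $y,M,\rho,v$ for $y^\kappa,M^\kappa,\rho^\kappa,\Theta_\kappa$. We claim that
$$\|\Phi(y(t))-\Phi(y^v(t))\|_1\le600\rho\qquad\text{for }t\in[4,17/4].\tag{4.7}$$
Let $A(z)$ count the units that run throughout $[z,t]$. Since $R(z)=z$, the left side of (4.7) equals $\int_0^t\chi(z)\,dz$, where
$$\chi(z):=|\min(k,A(z))-\min(k,F_v(z))|.$$

Let $z\le3/2$, and consider a unit that is on at $z$ but not throughout $[z,t]$. If it has several runs, or if its only run ends before time $2$, then $\rho_i\ge1$. Otherwise it is on during $(3/2,7/4)$ and off during $(17/4,9/2)$, so (4.3) gives $\rho_i\ge1/32$.

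It follows that $0\le M_z-A(z)\le32\rho$ for $z\le3/2$. The penalty gives $\int_0^{3/2}|M_z-F_v(z)|\,dz\le\rho$. Hence $\int_0^{3/2}\chi\le49\rho$.

For $z\ge5/4$ we have $F_v(z)\ge k$, so $\chi(z)=(k-A(z))^+$ is nonincreasing there. Averaging over $[5/4,3/2]$ shows that $\chi\le196\rho$ on $[3/2,t]$. Since $49+196\cdot\frac{11}4<600$, (4.7) follows.

*(iii) The reading error.* For $t\in[4,17/4]$, let $v'$ attain the distance $d_t:=d_t(y(t))$. For almost every $t$, the state $y^{v'}(t)$ has $F_{v'}(6-t)$ running units, so $|M_t-F_{v'}(6-t)|\le d_t$. If $v'\ne v$, then (4.6) and (4.7) give $g\le16(d_t+600\rho)$. Using (4.2), we obtain in either case
$$|M_t-F_v(6-t)|\le d_t+g\,\mathbf 1_{[v'\ne v]}\le17d_t+9600\rho .$$
Integrating over $[4,17/4]$ gives $e_\kappa\le2500\rho^\kappa$.

Proposition 4.2 now yields
$$r\ge cK\min\{g,\;q/\lambda\}\ge cK\sqrt{\nu/\lambda}\ge c\sqrt{Kn/\Lambda}.\qquad∎$$

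This completes the proof of Theorem 2.1.

## 5 Examples

### 5.1 A loss of order $n$ for the delay-revenue recursion

The recursion in [1, Section 4] computes values $\hat Y^{\mathbf b,k}$ for mode $\mathbf b$ with $k$ interventions left. It credits each running unit with full capacity. A switch to mode $\beta$ pays the switching costs, collects $\hat Y^{\beta,k-1}$, and adds a *delay revenue*. The last term is the change in revenue caused by the ramping of the newly started units, evaluated under the control already built for $k-1$.

Take $n$ identical units with $T=\delta=\bar p=2$, $R(z)=z$, $h=0$, and both switching costs equal to $1/96$. Let
$$\psi(t,y):=\sum_i\big(p_i-a(t)b_i\big),\qquad a(t):=2\min(t,1)^2.$$
All four assumptions hold with $K=1$.

**Proposition 5.1.** *In this example the recursion earns $0$ for every $k$, while $V^{LF}\ge n/48$.*

*Proof.* We show by induction that the recursion never intervenes from any time or mode, so that $\hat Y^{\mathbf b,k}_t=\sum_ib_i\int_t^2(2-a(z))\,dz$. This holds for $k=0$. Assume it for $k-1$, and compare an intervention at $\tau<2$ with no intervention.

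Each stopped unit changes the objective by $-1/96-\int_\tau^2(2-a(z))\,dz<0$. Each started unit changes it, delay revenue included, by
$$-\frac1{96}+\int_\tau^2\big(z-\tau-a(z)\big)\,dz.$$
For $\tau\le1$ this integral is at most $2-\int_1^2a=0$. For $\tau\ge1$ its integrand is negative. Every intervention is therefore strictly worse, which completes the induction.

Running all units on $[0,1/2)$ is a limited-feedback law, and it earns $n(1/8-1/12-1/48)=n/48$. ∎

### 5.2 Distinct units serving one demand

When $K=n$, Theorem 2.1 gives a worst-case loss of order $n$. Distinct units can do better if they enter the revenue symmetrically, apart from their marginal costs.

**Proposition 5.2.** *Let $\psi=\tilde\psi-\sum_ic_i^fp_i$ with $c_i^f\in[0,L]$. Assume (A1) with $\tilde\psi$ in place of $\psi$, and let $\tilde\psi$ and $h$ be invariant under all permutations of the units. Let the switching costs be $L$-Lipschitz and at most $L$, with $\min c_i^0+\min c_i^1\ge1/L$. Then $V-V^{LF}\le Cn/\ln(en)$, even if all ramps and costs are distinct.*

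*Proof.* For $0<\varepsilon\le1$, round the data $(R_i,c_i^0,c_i^1,c_i^f)$ on a grid of mesh $c\varepsilon$ in time and value. The Lipschitz bounds allow only boundedly many increments per time step. This divides the units into at most $e^{C_1/\varepsilon}$ classes of uniform diameter at most $\varepsilon$ on $[0,T]$, where $C_1$ depends only on $L$.

Give each unit the data of one fixed member of its class. The new problem satisfies (A2), and (A1) with $2L$ in place of $L$. For a control with $N(u)$ interventions, the two rewards differ by at most $C\varepsilon(n+\mathbb E[N(u)])$.

In either problem the reward is at most $J(\emptyset)+Cn-(\mathbb E[N(u)]-n)/(2L)$. The empty control is a limited-feedback law, so all suprema may be restricted to $\mathbb E[N(u)]\le Cn$. Hence $V$ and $V^{LF}$ each change by at most $C\varepsilon n$.

For large $n$ take $\varepsilon=2C_1/\ln n$. There are then at most $\sqrt n$ types, and Theorem 3.6 bounds the loss by $C\varepsilon n+Cn^{3/4}\sqrt{\ln(en)}$. For bounded $n$ use $V-V^{LF}\le Cn$. ∎

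Consider finally the tracking problem of [1, Section 5], scaled so that the penalty coefficients are $O(1/n)$ and $\sup_t\mathbb E|X_t|=O(n)$. If the unit data obey the bounds of Proposition 5.2, the best limited-feedback law loses $O(n/\ln n)$. If the units fall into $K$ types, Theorem 3.7 also bounds this loss by $O(\sqrt n+K)$.

## References

1. M. Perninge. A limited-feedback approximation scheme for optimal switching problems with execution delays. arXiv:1605.00606, 2016.
2. B. Bruder and H. Pham. Impulse control problem on finite horizon with execution delay. *Stochastic Process. Appl.* 119, 2009.
3. M. Perninge. On the finite horizon optimal switching problem with random lag. arXiv:1808.08080, 2018.
4. M. Perninge. A finite horizon optimal switching problem with memory and application to controlled SDDEs. arXiv:1905.09473, 2019.
5. J. Ramakrishnan and J. Luedtke. A dual approximate dynamic programming approach to multi-stage stochastic unit commitment. arXiv:1801.02259, 2018.
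6. D. Goldsztajn and K. Avrachenkov. Asymptotically optimal policies for weakly coupled Markov decision processes. arXiv:2406.04751, 2024.
7. L. Peshkin, N. Meuleau and L. P. Kaelbling. Learning policies with external memory. *ICML*, 1999.
8. J. I. Munro and H. Suwanda. Implicit data structures for fast search and update. *J. Comput. System Sci.* 21, 1980.
9. E. Kutay, A. Eryilmaz and N. Shroff. Finite-memory control of POMDPs: fundamental limits and efficient design. arXiv:2611.03414, 2026.
10. T. Lu, M. Chen and L. L. H. Andrew. Simple and effective dynamic provisioning for power-proportional data centers. *IEEE Trans. Parallel Distrib. Syst.* 24, 2013.
11. R. Tijdeman. The chairman assignment problem. *Discrete Math.* 32, 1980.
12. J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer and C. Wan. Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. *SIAM J. Optim.* 33, 2023.
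13. T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
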